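# Beyond lumpability: the limit of additive bounds in contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2023) showed that when the $S$ contexts of a $K$-armed bandit fall into a few groups, the factor $SK$ in sample complexity and regret can be replaced by $S+K$. We determine how far this assumption can be weakened when mean rewards come from a finite set. Call a square submatrix a *needle* if its off-diagonal entries are equal and its diagonal entries are larger. Every hereditary class of reward matrices falls into one of two cases. If it contains arbitrarily large needles, an $\epsilon$-optimal policy costs $\Omega(SK/\epsilon)$ samples, as if there were no structure. Otherwise $\widetilde O((S+K)^{1+o(1)}/\epsilon)$ samples suffice and the regret is $\widetilde O(\sqrt{(S+K)^{1+o(1)}T})$, even if every context has its own best arm.

Three further lower bounds limit any sharpening. The dependence on the size of the largest needle is at least exponential. No fixed power of the logarithm can replace the $o(1)$ for all classes. At a single fixed accuracy the dichotomy fails: one class has sample complexity $\widetilde\Theta(K^{3/2})$ when $S=K$.

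## 1 Introduction

A shop recommends garments to a stream of returning customers. A garment that is too small earns little, one that is too large earns somewhat more, and the right size earns the most. The shop knows neither the sizes of its customers nor those of its garments. Every customer may need a different garment, so no two customers can be merged. Still, feedback from one customer says something about the others.

> *Which kinds of shared structure let a platform learn from its users collectively?*

Formally, there are $S$ contexts, $K$ arms and an unknown matrix $A$ of mean rewards. Contexts arrive at random, and the learner observes a noisy reward for the arm it plays. Without structure, the cost of learning is proportional to $SK$. Lee et al. (2023) assume that $A$ is *$r$-lumpable*, meaning that it has at most $r$ distinct rows. They obtain sample complexity $\widetilde O(r(S+K)/\epsilon^2)$ and regret $\widetilde O(\sqrt{r^3(S+K)T})$. They motivate the additive form by counting parameters, and ask whether it extends to matrices of low rank. We pose that question for all structural assumptions at once.

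> *For exactly which classes of reward matrices can $SK$ be replaced by about $S+K$?*

We answer it for classes that have finitely many possible mean rewards and are *hereditary*: closed under deleting or relabelling contexts and arms, and under duplicating contexts. Large needles rule out any saving by a standard argument (Theorem 1). Our main result is that they are the only obstruction (Theorem 5). So a class that saves any unbounded factor over $SK$ at every accuracy already admits a nearly additive bound. Section 5 constructs examples showing that three natural strengthenings of this statement are false.

### 1.1 Related works

Lumpable contexts go back to Maillard and Mannor (2014). Pal et al. (2023) proved additive regret bounds under incoherence conditions, which Lee et al. (2023) avoid. Lu and Zhang (2026) improved the regret to $\widetilde O(\sqrt{r(S+K)T})$. Jedra et al. (2024) obtained additive sample complexity for incoherent, well-conditioned matrices of low rank. None of these results helps the shop, whose matrix can have nearly full rank. Conversely, our upper bound needs a finite set of means and loses a subpolynomial factor, so it does not subsume them.

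General complexity measures exist for interactive learning (Foster et al., 2021) and for multiclass learning with bandit feedback (Hanneke et al., 2026). We know of no dichotomy in $S$ and $K$ derived from them. Patterns resembling needles underlie the star number (Hanneke and Yang, 2015) and semi-equations (Chernikov and Mennen, 2022).

We borrow several ideas. The shop is the nuts-and-bolts problem (Rawlins, 1992; Alon et al., 1994), and the upper bound in Theorem 9 adapts its randomized quicksort solution. Grouping rows by a sample of columns is standard under bounded VC dimension (Alon et al., 2007). Ball growing is due to Awerbuch (1985), and grouping contexts by frequency follows Lee et al. (2023). Theorem 8 uses a variant of the point–box configurations of Chazelle (1990) and Basit et al. (2021).

## 2 Notation and problem definition

Write $[k]=\{1,\dots,k\}$ and $n=S+K$. The notation $\widetilde O$ hides powers of $\log(SKT)$, or of $\log(SK/\epsilon)$ for sample complexity.

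The entries of $A$ lie in a known set $\Sigma\subset[0,1]$ of $q\ge2$ values, any two at least $\Delta$ apart. When only their order matters, we identify $\Sigma$ with $[q]$. In round $t$, a context $i_t$ is drawn independently from an unknown distribution $\nu$. The learner plays $j_t$ and observes $A(i_t,j_t)$ plus conditionally $1$-subgaussian noise.

For a class $\mathcal C$ of matrices, let $\mathrm{Reg}_T(\mathcal C)$ be the minimax expected regret over its $S\times K$ members, all $\nu$ and all noise laws. Let $\mathrm{Gap}_T(\mathcal C)$ be the minimax value of
$$\mathbb E\sum_i\nu(i)\Big(\max_jA(i,j)-A(i,\pi(i))\Big),$$
where $\pi$ is the policy returned after $T$ rounds. The *sample complexity* at accuracy $\epsilon$ is the least $T$ with $\mathrm{Gap}_T\le\epsilon$. Since $\Delta$ is fixed, it scales as $1/\epsilon$ rather than $1/\epsilon^2$.

A class is **hereditary** if, with $A$, it contains every matrix $(A(f(i),g(j)))_{i,j}$, where $f$ is any map into the rows and $g$ is any injection into the columns.

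A **needle** of order $p$ at level $c$ consists of rows $x_1,\dots,x_p$ and columns $y_1,\dots,y_p$ with
$$A(x_a,y_b)=c\quad(a\ne b),\qquad A(x_a,y_a)>c.$$
Let $\mathcal N_p$ be the hereditary class of matrices over $\Sigma$ with no needle of order above $p$. A class is **needle-free** if it lies in some $\mathcal N_p$. For example:

- An $r$-lumpable matrix is in $\mathcal N_r$, and a matrix of rank $r$ is in $\mathcal N_{r+1}$.
- A *funnel* is given by tests $a_c(i)\le b_c(j)$ for $c<q$, with unknown real functions $a_c,b_c$. The entry $A(i,j)$ is the index of the first failed test, or $q$ if none fails. The shop is a funnel. Funnels are in $\mathcal N_1$, because a needle of order two at level $c$ would give
$$a_c(x_1)\le b_c(y_1)<a_c(x_2)\le b_c(y_2)<a_c(x_1).\tag{1}$$
- A binary matrix with no $2\times2$ submatrix of zeros is in $\mathcal N_3$.

A *rectangle* is a product $X\times Y$ of a set of rows and a set of columns. The *overlap* of a family of rectangles is the largest number of them that contain a given row or a given column.

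## 3 Lower Bound for Classes with Large Needles

A large needle lets each context hide its best arm independently of the others.

**Theorem 1.** *If $\mathcal C$ is hereditary and not needle-free, then for all $S\ge2$, $K\ge4$ and $T\ge1$,*
$$\mathrm{Gap}_T(\mathcal C)\ge\frac\Delta{16}\min\Big\{1,\frac{SK}T\Big\},\qquad \mathrm{Reg}_T(\mathcal C)\ge\frac\Delta{16}\min\{T,SK\}.$$

The proof is in Appendix B. Like all our lower bounds, it holds even with noiseless rewards.

Counting parameters does not locate this obstruction. The hard matrices are described by $S\log_2K$ bits. The last example of Section 2 needs $\Omega(K^{3/2})$ bits when $S=K$, since its zeros can be any set of incidences of a projective plane, and yet it is needle-free.

## 4 Near-additive Learning in Needle-free Bandits

We now show that Theorem 1 has a converse. Fix $p\ge1$ and $A\in\mathcal N_p$. Constants may depend on $p$ and $\Sigma$, and $C$ denotes a sufficiently large one. We may assume that $n$ is large, because the analysis uses only $n\ge S+K$. Put
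$$D=\exp\sqrt{\log n\,\log\log n},\qquad \lambda=\lceil2\log_2n\rceil+1.$$

### 4.1 Special case: reading entries exactly

A *search procedure* receives a set $X_0$ of rows and an integer $m\ge1$, and reads entries of $A$ without noise, in batches. It has parameters $(\alpha,\beta,\kappa,\gamma)$, where $\beta,\kappa$ are positive integers, if:

- it uses at most $\beta$ batches, each reading at most $\kappa m$ entries of any row;
- with probability at least $1/2$, in all but $\gamma K/m$ rows of $X_0$ it reads an entry within $\alpha$ of the row's maximum.

The limit per row reflects random arrivals. A context does not appear often enough for the learner to read its whole row.

Let $\Phi(X\times Y)$ be the sum, over levels $c$, of the largest order of a level-$c$ needle in $X\times Y$, counting zero if there is none. Thus $0\le\Phi\le pq$. We replace a rectangle by subrectangles, its *children*, of two kinds. A *simpler* child has a lower value of $\Phi$. A *smaller* child has at most $1/D$ times the area. Simpler children may overlap heavily, since $\Phi$ can drop only $pq$ times. The difficulty is to keep the overlap of the smaller children low.

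The procedure starts from $X_0\times[K]$. It applies the following four steps in parallel to every nonempty rectangle $X\times Y$ of the current generation. Write $N=|Y|$.

**Step 1: Grouping rows.** Draw $\lceil CD^4\log n\rceil$ independent uniform columns from $Y$ and read them in every row of $X$. Rows with identical answers form a *type*. Discard the types with fewer than $N/m$ rows.

**Step 2: Pooling each type.** For each remaining type $\sigma$ and each $y\in Y$, read column $y$ in $\lceil CD^2\log n\rceil$ independent uniform rows of $\sigma$. Set $B(\sigma,y)=c$ if at least a fraction $1-\frac3{8D}$ of the answers equal $c$. If there is no such $c$, set $B(\sigma,y)=q+1$.

**Step 3: Simpler children.** Let $\theta=4(p+1)N/D^3$. Write $\sigma\to_c\tau$ if more than $\theta$ columns $v$ satisfy
$$B(\sigma,v)=c<B(\tau,v).$$
Whenever $\sigma\to_c\tau$, output the child $\sigma\times\{y:B(\tau,y)=c\}$.

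Call $(\sigma,y)$ *regular* if there is no $\tau$ with $\sigma\to_{B(\tau,y)}\tau$. These are the pairs that Step 3 leaves uncovered. Call a rectangle *$\theta'$-flat with value $c$* if each of its rows has at most $\theta'$ entries different from $c$. The next lemma is the core of the argument.

**Lemma 2.** *Let $B$ be any matrix over $[q+1]$ with at most $n$ rows, and let $\theta\ge0$. Its regular pairs can be covered, in polynomial time, by $(5\lambda)^q\theta$-flat rectangles with overlap at most $(3\lambda)^q$.*

**Step 4: Smaller children.** Treat the rectangles of Lemma 2 in parallel. Let $P\times Q$ be one with value $c$, and let $X'$ be the union of the types in $P$. If $|Q|\le N/D$, output $X'\times Q$.

Otherwise, call $y\in Q$ *heavy* if the types $\sigma\in P$ with $B(\sigma,y)\ne c$ together hold more than $|X'|/(2D)$ rows. Output $X'\times\{\text{heavy columns}\}$. Let $Q'$ be the other columns of $Q$, set $W=X'$, and repeat the following at most $\lceil C\log n\rceil$ times.

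1. Read each entry of $W\times Q'$ independently with probability $\min\{1,m/N\}$. Stop if no entry just read exceeds $c$.
2. Pick uniformly one of those that exceed $c$, and read its column $v$ in all rows of $W$.
3. Output $\{x\in W:A(x,v)\ne c\}\times Q'$, and delete these rows from $W$.

**Proposition 3.** *Aborted if it exceeds its reading limits, this is a search procedure for $\mathcal N_p$ with $\alpha=0$ and $\beta,\kappa,\gamma=D^{O(1)}$.*

### 4.2 Extension to noise and general context distributions

Repeated plays remove the noise, and a batch can be served by waiting for the contexts to arrive. Frequent contexts can afford a larger $m$, which offsets their larger weight.

**Lemma 4.** *If $\mathcal C$ has a search procedure with parameters $(\alpha,\beta,\kappa,\gamma)$, then*
$$\mathrm{Gap}_T(\mathcal C)\le\alpha+O\Big(\frac{\beta\kappa(S+\gamma K)\log^4(2SKT)}T\Big).$$

**Theorem 5.** *For every $p$ and $\Sigma$ there is $\Lambda=\exp(O(\sqrt{\log n\log\log n}))=n^{o(1)}$ such that*
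$$\mathrm{Gap}_T(\mathcal N_p)=\widetilde O\Big(\frac{\Lambda(S+K)}T\Big),\qquad \mathrm{Reg}_T(\mathcal N_p)=\widetilde O\big(\sqrt{\Lambda(S+K)T}\big).$$

The learner needs to know only $p$ and $\Sigma$ about the class. The proofs are in Appendix C. Theorems 1 and 5 together give the dichotomy.

**Corollary 6.** *For a hereditary class over a finite set $\Sigma$, the following are equivalent.*

1. *The class is needle-free.*
2. *Its regret is $\widetilde O(\sqrt{(S+K)^{1+o(1)}T})$.*
3. *Its sample complexity is $\widetilde O((S+K)^{1+o(1)}/\epsilon)$.*
4. *For every fixed $\epsilon>0$, its sample complexity at $S=K$ is $o(K^2)$.*

## 5 Limits on Sharpening the Dichotomy

The bounds for lumpable matrices have three features that Theorem 5 lacks. They are polynomial in $r$, they lose only a fixed power of the logarithm, and they tolerate departures from the model that are small compared with the target accuracy. The next three results show what is lost in each respect. Proofs are in Appendix D.

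First, the dependence on $p$ must be at least exponential.

**Theorem 7.** *Let $q=3$, $l\ge2$ and $S=K=2^l$. Then $\mathrm{Gap}_T(\mathcal N_{4l})\ge\frac\Delta{16}\min\{1,SK/T\}$.*

Second, arbitrarily high powers of the logarithm are needed, even without needles of order two.

**Theorem 8.** *Let $k\ge1$ and $q=4k+2$. There is $c>0$ such that, for infinitely many $S=K$ and all $T$,*
$$\mathrm{Gap}_T(\mathcal N_1)\ge c\min\Big\{1,\ \frac KT\Big(\frac{\log K}{\log\log K}\Big)^k\Big\}.$$

In both theorems, the regret is at least $T$ times the stated bound.

Third, one might hope to ignore needles whose diagonal exceeds the level by less than $\epsilon$. A *tournament matrix* $G$ is square, with $G(a,a)=1$ and $\{G(a,b),G(b,a)\}=\{0,\frac14\}$ for $a\ne b$. Let $\mathcal T$ be the smallest hereditary class containing these matrices. No needle in $\mathcal T$ has two diagonal entries equal to $1$. Apart from at most one entry, its needles therefore have height only $\frac14$.

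**Theorem 9.** *For $S=K$, the sample complexity of $\mathcal T$ at accuracy $\frac12$ is $\widetilde\Theta(K^{3/2})$.*

Thus intermediate exponents do occur at a fixed accuracy, and the quantifier over $\epsilon$ in Corollary 6 is necessary.

## 6 Conclusions and Future Directions

Among hereditary classes with finitely many means, nearly additive bounds extend to the needle-free classes and no further. Two questions remain. We do not know whether $\Lambda$ can be reduced to a power of $\log n$ whose exponent depends on the class. We also do not know whether, for real-valued classes, excluding approximate needles at every scale gives sample complexity $(S+K)^{1+o(1)}$ at every fixed accuracy.

## Appendix A: Auxiliary Lemmas

**Lemma 10 (Hidden arms).** *Let $S\ge2$ and $d\ge4$. Fix a matrix $A_0$ and sets $J_1,\dots,J_S$ of $d$ arms each. Suppose that for every $f\in\prod_iJ_i$ the class $\mathcal C$ contains a matrix whose $i$th row depends only on $f(i)$, agrees with $A_0$ outside column $f(i)$, and has $f(i)$ as its unique best arm. Then $\mathrm{Gap}_T(\mathcal C)$ and $\mathrm{Reg}_T(\mathcal C)/T$ are both at least $\frac\Delta{16}\min\{1,Sd/T\}$.*

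*Proof.* Draw $f$ uniformly and use noiseless rewards. Give each context $i\ge2$ probability $\min\{1/S,d/(4T)\}$, and give context $1$ the rest.

Fix $i\ge2$. Condition on the arrivals, the learner's randomness and the other coordinates of $f$. Let $N_i$ count the arrivals of $i$. Run the learner with row $i$ taken from $A_0$. It plays or recommends at most $N_i+1$ arms for $i$. If $f(i)$ is not among them, the true run is identical.

The recommendation for $i$ is therefore correct with probability at most $(T\nu(i)+1)/d\le\frac12$. The same argument applies to the arm played in any given round, conditionally on $i$ arriving in that round. Each error costs at least $\Delta$, and $\sum_{i\ge2}\nu(i)\ge\frac18\min\{1,Sd/T\}$. ∎

**Lemma 11 (Few types).** *On any $s\ge1$ columns, a matrix in $\mathcal N_p$ has at most $(sq^2)^{pq^2}$ distinct rows.*

*Proof.* Call a set of columns shattered if each can be assigned two distinct values so that every combination of these values occurs in some row. Natarajan's lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 29.4) bounds the number of distinct rows by $(sq^2)^d$, where $d$ is the largest size of a shattered set.

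If $d>pq^2$, then $p+1$ shattered columns share the same two values $c<c'$. For each of them, some row has $c'$ there and $c$ on the other $p$. This is a needle of order $p+1$, a contradiction. ∎

**Lemma 12 (Ball growing).** *A graph on at most $n$ vertices, with loops allowed, has a family of vertex sets such that each set lies within distance $\lambda$ of a centre, each edge lies inside some set, and each vertex lies in at most $\lambda$ sets.*

*Proof.* Pick a vertex that meets an edge, and let $e_j$ count the edges inside the ball of radius $j$ around it. Take the least $j\ge1$ with $e_{j+1}\le2e_j$. Then $2^{j-1}\le e_j\le n^2$, so $j\le\lambda$. Add this ball to the family and delete its vertices. This covers $e_j$ edges and deletes at most $2e_j$.

Continuing until no edge is left gives disjoint sets that cover at least half of the edges. Repeat on the graph of uncovered edges. After $\lambda$ passes none remain. ∎

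## Appendix B: Proof of Theorem 1

Some $A\in\mathcal C$ contains a needle $(x_a,y_a)_{a\in[K]}$ at a level $c$. For each $f:[S]\to[K]$, the matrix $(A(x_{f(i)},y_j))_{i,j}$ belongs to $\mathcal C$. Apply Lemma 10 with $A_0\equiv c$ and $J_i=[K]$. ∎

## Appendix C: Proofs for Section 4

We first state the guarantee for one rectangle and derive the main results from it. The lemmas are proved in the subsections that follow.

**Lemma 13.** *There are $\Gamma=D^{O(1)}$ and $M=(\log n)^{O(1)}$ such that, with probability at least $1-n^{-3}$, Steps 1–4 on $X\times Y$ satisfy the following.*

1. *They use $O(\log n)$ batches, each with at most $\Gamma m$ reads per row.*
2. *The children from Step 3 are simpler and have overlap at most $\Gamma$. Those from Step 4 are smaller and have overlap at most $M$.*
3. *Apart from at most $\Gamma|Y|/m$ "lost" rows, every $x\in X$ has this property: for each $y\in Y$, either $(x,y)$ lies in a child, or an entry of row $x$ with value at least $A(x,y)$ was read.*

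### C.1 Proofs of Proposition 3 and Theorem 5

Suppose every call so far satisfies Lemma 13. Neither $\Phi$ nor area increases from parent to child. Hence a path from the root has at most $pq$ simpler steps and at most $h=\lfloor2\log n/\log D\rfloor$ smaller steps. There are at most $2^{pq+h+1}$ sequences of such steps. For each sequence, a given row or column lies in at most $\Gamma^{pq}M^h$ rectangles reached by it. Since $h\log M=O(\log D)$, the family of all rectangles has overlap at most
$$V=2^{pq+h+1}\Gamma^{pq}M^h=D^{O(1)}.$$
There are thus at most $nV\le n^2$ calls up to the first failure. So all calls succeed with probability at least $1-1/n$.

On that event there are $O((pq+h)\log n)$ batches, each with at most $V\Gamma m$ reads per row, and at most $V\Gamma K/m$ rows are ever lost. Take a row $x$ that is never lost, and a best column $y$ for it. Follow $(x,y)$ down the tree until it lies in no child. By part 3, a maximal entry of row $x$ was read there. This proves Proposition 3.

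Lemma 4 now bounds the gap in Theorem 5, with $\Lambda=D^{O(1)}$. For the regret, run that learner for $\min\{T,\lceil\sqrt{\Lambda nT}\rceil\}$ rounds and then follow its policy. ∎

### C.2 Proof of Lemma 2

Put $\theta_c=(5\lambda)^{c-1}\theta$. Say that a rectangle is *at stage $c$* if each of its rows has at most $\theta_c$ entries smaller than $c$. The whole matrix is at stage $1$, and a rectangle at stage $q+1$ is $\theta_{q+1}$-flat.

It suffices to prove the following for $c\le q$. The regular pairs in a stage-$c$ rectangle $P\times Q$ can be covered, with overlap at most $3\lambda$, by subrectangles that are either $\theta_{c+1}$-flat or at stage $c+1$.

Let $R(\sigma)=\{v\in Q:B(\sigma,v)=c\}$. Number the rows of $P$ as $0,\dots,|P|-1$ in nondecreasing order of $|R(\sigma)|$. For $y\in Q$, let $u(y)$ be the first row $\tau$ with $y\in R(\tau)$, or $|P|$ if there is none.

*Pairs with $\sigma<u(y)$.* Write these numbers with $\lambda$ binary digits. For each binary word $w$, take the rectangle
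$$\{\sigma:\sigma\text{ begins with }w0\}\times\{y:u(y)\text{ begins with }w1\}.$$
These rectangles cover exactly the pairs with $\sigma<u(y)$, with overlap at most $\lambda$. By the definition of $u$, they contain no entry equal to $c$. So they are at stage $c+1$.

*Regular pairs with $\sigma\ge u(y)$.* Put $\tau=u(y)$, so that $B(\tau,y)=c$. A column $v\in R(\sigma)\setminus R(\tau)$ has either $B(\tau,v)>c$ or $B(\tau,v)<c$. Regularity allows at most $\theta$ columns of the first kind, and the stage allows at most $\theta_c$ of the second. Since $|R(\tau)|\le|R(\sigma)|$, we get
$$|R(\sigma)\,\triangle\,R(\tau)|\le4\theta_c.\tag{2}$$

Join two rows of $P$, possibly equal, whenever (2) holds, and apply Lemma 12. Let $U$ be one of the resulting sets, with centre $\omega$, and put $Q_U=\{y\in Q:u(y)\in U\}$. Every $\sigma\in U$ satisfies $|R(\sigma)\triangle R(\omega)|\le4\lambda\theta_c$. Therefore:

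- $U\times(Q_U\cap R(\omega))$ is $4\lambda\theta_c$-flat with value $c$;
- each row of $U\times(Q_U\setminus R(\omega))$ has at most $\theta_c+4\lambda\theta_c\le\theta_{c+1}$ entries smaller than $c+1$, so this rectangle is at stage $c+1$.

These rectangles cover the remaining regular pairs, with overlap at most $2\lambda$. ∎

### C.3 Proof of Lemma 13

Each probabilistic claim below fails with probability at most $n^{-4}$ when $C$ is large. This includes the union bounds over rows, columns, rectangles and repetitions.

**Step 1.** The sampled columns meet every set of more than $N/D^4$ columns that has the form $\{y:A(x,y)\ne A(x',y)\}$ or $\{y:A(x,y)=c\}$. In particular, rows of the same type differ in at most $N/D^4$ columns. By Lemma 11 there are $k=D^{O(1)}$ types. We declare the discarded rows lost. There are at most $kN/m$ of them.

**Step 2.** By Hoeffding's inequality, every empirical frequency is within $1/(8D)$ of the true one. This has two consequences.

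- **(B1)** If $B(\sigma,y)=c\le q$, then $A(x,y)=c$ for all but at most a fraction $1/(2D)$ of the rows $x\in\sigma$.
- **(B2)** Each $x\in\sigma$ has $A(x,y)=B(\sigma,y)$ for all but at most $4N/D^3$ columns $y$.

To see (B2), note that if $B(\sigma,y)\ne A(x,y)$, then more than a fraction $1/(4D)$ of the rows of $\sigma$ differ from $x$ at $y$. Each row of $\sigma$ differs from $x$ in at most $N/D^4$ columns, so double counting gives the claim.

A remaining type has at least $N/m$ rows. By a Chernoff bound, this step reads $O(mD^2\log n)$ entries of each row.

**Step 3.** The overlap is at most $qk^2$. Suppose $\sigma\to_c\tau$, and take a largest level-$c$ needle $(x_a,y_a)_{a\le p'}$ in the corresponding child, where $0\le p'\le p$.

Since $B(\tau,y_a)=c$ and $p<2D$, (B1) gives a row $u\in\tau$ with $A(u,y_a)=c$ for all $a$. By (B2), the rows $x_1,\dots,x_{p'},u$ all agree with their rows of $B$ outside a set of at most $\theta$ columns. By the definition of $\sigma\to_c\tau$, some column $v$ therefore has $A(x_a,v)=c$ for all $a$, and $A(u,v)>c$.

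Adding $(u,v)$ gives a level-$c$ needle of order $p'+1$ in the parent. Hence the child is simpler.

**Step 4.** For large $n$ we have $(5\lambda)^q\theta\le N/(2D^2)$. A flat rectangle with $|Q|\le N/D$ gives a smaller child directly. Consider one with $|Q|>N/D$. By the overlap bound, there are at most $(3\lambda)^qD$ of these.

By flatness and (B2), each row of $X'$ has at least
$$N/D-N/(2D^2)-4N/D^3>N/D^4$$
entries equal to $c$. So $c\le q$, and Step 1 read the value $c$ in every row of $X'$.

Double counting bounds the number of heavy columns by $2D\cdot N/(2D^2)=N/D$. By (B1), a column of $Q'$ differs from $c$ in at most $|X'|/(2D)+|X'|/(2D)$ rows of $X'$. Hence all children from this step are smaller. Their overlap is $O((3\lambda)^q\log n)$. The step takes $O(\log n)$ batches, each reading $O((3\lambda)^q(m+\log n))$ entries per row.

Let $H$ be the set of entries of $W\times Q'$ that exceed $c$. We claim that $|H|\le CN\log n/m$ when the loop ends. A repetition with larger $|H|$ stops with probability at most $n^{-C}$. It remains to consider a loop that never stops.

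If $H$ is nonempty, draw $p+1$ independent uniform elements of it. They cannot form a needle, so some cross entry differs from $c$. By a union bound, two independent uniform elements $(x,y),(u,v)$ of $H$ satisfy
$$\Pr[A(x,v)\ne c]\ge(p+1)^{-2}.$$
Given that a repetition does not stop, the entry it picks is uniform in $H$ by symmetry. So it removes at least a fraction $(p+1)^{-2}$ of $H$ in expectation. The probability that all repetitions run and leave $H$ nonempty is therefore at most $n^{2-C/(p+1)^2}$. This proves the claim.

We declare lost the rows that meet the final set $H$. Over all flat rectangles, these number at most $D^{O(1)}N/m$.

Finally, let $x$ be a row of type $\sigma$ that is not lost, and suppose $(x,y)$ lies in no child. Then $(\sigma,y)$ is regular, so it lies in a flat rectangle. For that rectangle we must have $|Q|>N/D$, $y\in Q'$, and $x\in W$ at the end. Hence $A(x,y)\le c$, and the value $c$ was read in row $x$. ∎

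### C.4 Proof of Lemma 4

Let $L=\lceil C\log(2SKT)\rceil$ and $s=\lfloor T/(2\beta L^2)\rfloor$. The bound is trivial if $s=0$. Otherwise put $\rho=8\kappa L/s$, so that $2L/T\le\rho\le32\beta\kappa L^3/T$.

Use the first $\lceil T/2\rceil$ rounds to compute empirical frequencies $\hat\nu$. By Chernoff bounds, with probability $1-O(1/T)$ every context satisfies $\nu(i)\le2\hat\nu(i)+L/T$ and $\hat\nu(i)\le2\nu(i)+L/T$. For $0\le l<L$, let
$$X_l=\{i:2^l\rho\le\hat\nu(i)<2^{l+1}\rho\}.$$
Contexts in $X_l$ have $2^l\rho/4\le\nu(i)\le5\cdot2^l\rho$. Those in no $X_l$ have total mass at most $3\rho S$.

Divide the remaining time into $\beta L^2$ slots of $s$ rounds. For each $l$, run the search procedure $L$ times independently on $X_l$ with $m=2^l$, serving one batch per slot. To read an entry, play it $L$ times and round the average to the nearest point of $\Sigma$. In all other rounds, play any arm. Recommend for each context the best arm read, or any arm if none was.

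A context in $X_l$ has at least $2\kappa2^lL$ expected arrivals in a slot. It receives the required $\kappa2^lL$ except with probability $e^{-L/4}$. A read is wrong with probability at most $2e^{-L\Delta^2/8}$. All $L$ exact runs on $X_l$ fail with probability at most $2^{-L}$. By a union bound, none of these failures occurs with probability $1-O(1/T)$.

In that case, the contexts of $X_l$ whose loss exceeds $\alpha$ have mass at most $5\cdot2^l\rho\cdot\gamma K/2^l$. The expected gap is thus at most $\alpha+\rho(3S+5\gamma KL)+O(1/T)$. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Theorem 7

In a uniformly random $K\times K$ matrix over $\{1,2\}$, the expected number of constant $2l\times2l$ submatrices is
$$2\binom K{2l}^2\,2^{-4l^2}\le\frac2{((2l)!)^2}<1.$$
Fix a matrix $A_0$ with no such submatrix, and raise any one entry in each row to $3$. A needle of order $4l$ in the result would contain a constant $2l\times2l$ block of unraised entries. So all these matrices are in $\mathcal N_{4l}$. Apply Lemma 10 with $d=K$. ∎

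### D.2 Proof of Theorem 8

Let $h\ge\max\{k,4\}$ be a power of two and put $d=h^k$, so that $kh\le d$. Fix $kh$ distinct points of the field $\mathbb F_d$. The contexts are the evaluation vectors, at these points, of the polynomials of degree at most $kh-k$. Two distinct contexts differ in at least $k$ positions.

Cut the positions into $k$ segments of length $h$. The arms are the words of length $kh$ over $\mathbb F_d$ with exactly one blank in each segment. Then $S=K=d^{kh-k+1}$.

Say that $x$ *fits* $y$ if they agree outside the blanks. Every context fits exactly $d$ arms. Two distinct contexts fit at most one common arm, because its blanks must be exactly the positions where they differ.

Order $\mathbb F_d$ arbitrarily. Within a segment, $x$ agrees with $y$ before the blank exactly when that segment of $x$ lies in a lexicographic interval determined by $y$. Agreement after the blank is the same condition for the reversed segment. Fitting is therefore a conjunction of $4k$ tests of the form $a_c(x)\le b_c(y)$.

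Let $A_0$ be the funnel defined by these tests, so that $A_0(x,y)=4k+1$ exactly when $x$ fits $y$. In each row, raise any one fitting entry to $4k+2$. By (1), the result has no needle of order two at a level $c\le4k$. One at level $4k+1$ would consist of two contexts fitting two common arms. So the result is in $\mathcal N_1$, and Lemma 10 applies with this $d$.

Finally, $h\le\log K\le k^2h\log h$. This gives $d\ge(\log K/(k^2\log\log K))^k$. ∎

### D.3 Proof of Theorem 9

**Lower bound.** Let $s=\lfloor K/2\rfloor$ and let $\nu$ be uniform on $[s]$. Draw a uniform $K\times K$ tournament matrix $G$ and a uniform injection $f:[s]\to[K]$. Extend $f$ arbitrarily to the other contexts, and put $A(i,j)=G(f(i),j)$. Rewards are noiseless. Let $N_i$ count the arrivals of $i$, and let $N_*=\max_iN_i$.

Fix $i\in[s]$. Condition on the arrivals, the learner's randomness and $f(i')$ for all other $i'\in[s]$. Then $f(i)$ is uniform over at least $K/2$ free labels. Say that a transcript *touches* a free label $a$ if either of the following holds:

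- arm $a$ is played or recommended for $i$;
- for some $i'\ne i$, both $(i,f(i'))$ and $(i',a)$ are played.

A transcript touches at most $1+N_i(1+N_*)$ labels.

Consider the experiment in which row $i$ is replaced by independent uniform values in $\{0,\frac14\}$. It does not depend on $f(i)$. A transcript that does not touch $a$ has the same probability in this experiment as it has given $f(i)=a$. Indeed, its observations from row $i$ concern pairs $\{a,j\}$ with $j\ne a$ that no other row has observed. These are independent fair coins in both experiments.

The probability of touching $a$ is therefore also the same in both. Averaging over $a$ and $i$, the expected fraction of correct recommendations is at most
$$\frac2K\Big(1+\frac Ts\,(1+\mathbb EN_*)\Big).$$
Jensen's inequality and $\mathbb Ee^{N_i}\le e^{2T/s}$ give $\mathbb EN_*\le\log s+2T/s$. For $T\le s\sqrt K/4$, the fraction is thus at most $\frac14+o(1)$. Every error costs at least $\frac34$, so the gap is at least $\frac9{16}-o(1)>\frac12$.

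**Upper bound.** Write $A(i,j)=G(f(i),g(j))$ with $g$ injective, and call an entry equal to $1$ a *match*. Each row has at most one match. First read one column in all rows. This serves the rows without a match to accuracy $\frac14$.

Split the columns into at most $\lceil\sqrt K\rceil$ groups of size at most $\lceil\sqrt K\rceil$. Start with the rectangles $X_0\times\text{group}$, and run $\lceil C\log n\rceil$ generations. In each generation, treat all nonempty rectangles $X\times Y$ in parallel as follows.

Read each entry independently with probability $\min\{1,m/|Y|\}$, and stop if no match appears. Otherwise pick a uniform match $(u,v)$ among those read. Read its row and column within the rectangle, and create the two children
$$\{x:A(x,v)=0\}\times\{y:A(u,y)=\tfrac14\},\qquad \{x:A(x,v)=\tfrac14\}\times\{y:A(u,y)=0\}.$$
By the tournament property, every match of the rectangle lies either in column $v$ or in a child.

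The pivot $(u,v)$ is uniform among the matches of the rectangle. The relation "pivot $z$ sends match $z'$ to the first child" has no loops or two-cycles. Suppose a fraction $\phi>0$ of the pivots send more than $\frac45$ of the matches there. Counting the pairs that start at these pivots gives
$$\tfrac45\phi\le\tfrac12\phi^2+\phi(1-\phi),$$
so $\phi\le\frac25$. The same holds for the second child. With probability at least $\frac15$, both children therefore contain at most $\frac45$ of the matches.

It follows that, with probability $1-o(1)$, every match is read or lies in a stopped rectangle by the last generation. With probability $1-o(1)$, each stopped rectangle contains at most $C|Y|\log n/m$ matches. The stopped rectangles have disjoint column sets, so $O(K\log n/m)$ rows are missed.

In one generation, a row lies in at most one rectangle per group. It is a pivot in at most one rectangle, because it has only one match. With probability $1-o(1)$, every batch thus reads $O(m\sqrt K)$ entries per row, and we abort otherwise.

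This is a search procedure with $\alpha=\frac14$, $\kappa=O(\sqrt K)$ and $\beta,\gamma=O(\log n)$. Lemma 4 gives $\mathrm{Gap}_T(\mathcal T)\le\frac14+\widetilde O(K^{3/2}/T)$. ∎
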